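\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{The Kolmogorov--Smirnov Hurst Estimator at Large Scales:\\ Local Time at Zero, a Gaussian Phase, and a Threshold at $H=1/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Kolmogorov--Smirnov (KS) estimator of the Hurst exponent aligns the empirical law of the lag-$a$ increments of a trajectory with that of its $n$ unit increments. For fixed $a$, it is known to have a Chernoff-type limit when $1/2<H<4/5$. We determine its limit law under fractional Brownian motion when the scale grows, for every $H\in(0,1)$ and all $a\to\infty$ with $a=o(n)$. For $H>1/2$ there is an explicit critical scale, always of smaller order than $n^{1/5}$, above which the Chernoff law disappears. The estimator is then equivalent to a function of one number, the local time at zero of the lag-$a$ increments. In particular, it is asymptotically normal for $1/2<H\le3/4$ without any filtering. For $H\le1/2$, the limits of the KS and local-time estimators coincide with positive probability if and only if $H<1/3$. A small drift triggers the same mechanism in an efficient market, and produces an upward bias and a normal limit with variance $\pi-2$.
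\end{abstract}

\textbf{Keywords:} Hurst exponent; Kolmogorov--Smirnov distance; Growing scale; Local time; Chernoff distribution

\section{Introduction}

Fractional Brownian motion (fBm) \cite{MVN} is the Gaussian model of a trajectory whose increments over a horizon $a$ are distributed as $a^H$ times its unit increments. The Hurst exponent $H$ controls both roughness and memory. The increments have long-range dependence (LRD) when $H>1/2$ and short-range dependence (SRD) otherwise.

Bianchi \cite{Bi} proposed to estimate $H$ from whole distributions. One divides the lag-$a$ increments by $a^\theta$ and selects the $\theta$ that brings them closest, in KS distance, to the unit increments. The dependence in the two samples was addressed by random permutations in \cite{AB}, and by a Gr\"unwald--Letnikov filter in \cite{A1}. The most complete limit theory that we know is in \cite{A2}, the revised version of \cite{A1}. There the unfiltered estimator is shown to converge at rate $\sqrt n$ for $H\le1/2$, to a scale mixture of Chernoff's law for $1/2<H<4/5$, and to a Rosenblatt law for $H>4/5$.

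These limit theorems keep $a$ fixed. The scale used in practice is not small, however: the market-efficiency study in \cite{A1} takes $a=20$. That paper notes that the slope of the criterion grows like $\log a$, and \cite[Remark 4.8]{A2} cautions that the noise changes with $a$ too. We ask what the estimator measures when the scale is large.

The answer comes from two facts. First, rescaling does not move the origin. If the largest gap between the two distribution functions lies near zero, the best that $\theta$ can do is to match their slopes there. Second, overlapping lag-$a$ increments sample a continuous process on a grid of mesh $1/a$. As $a$ grows, their distribution function acquires a true slope, which is a local time. We develop this picture with two aims.

\begin{itemize}
\item Limit theory. For $H>1/2$, Theorem~\ref{thm:LRD} splits the estimation error into a local-time term and a Chernoff term. Corollary~\ref{cor:phase} gives the resulting phase diagram. It contains a Gaussian phase, absent at fixed scales, which meets the Chernoff and Rosenblatt phases at $H=3/4$, $a\approx n^{1/5}$. For $H\le1/2$, Theorem~\ref{thm:SRD} gives the limit law and a further threshold at $H=1/3$.
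\item Application to finance. Theorem~\ref{thm:drift} shows that a small drift has the same effect as long memory. It yields explicit formulas for the bias and standard error under the Brownian benchmark of market efficiency.
\end{itemize}

Several ingredients are borrowed. At fixed scales, the Chernoff term and the local balance behind it are due to \cite{A2}, in the tradition of cube-root asymptotics \cite{Gr,KP}. Hermite expansions of LRD empirical processes go back to \cite{DT}; see \cite{Ku} for estimated parameters. The parametric rate of density estimation from irregular continuous paths is due to \cite{CL}, and the relation between rough paths and smooth local times is classical \cite{GH}. We use the martingale decomposition of \cite{WM}, and obtain asymptotic independence from the noise-sensitivity idea of \cite{BKS}. The main technical work is to find bounds that are uniform in $a$, although consecutive observations become perfectly correlated.

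Section~\ref{sec:pre} fixes notation and recalls the fixed-scale result. Section~\ref{sec:main} contains the limit theory, Section~\ref{sec:fin} treats drift, and Section~\ref{sec:end} concludes. The uniform bounds are proved in the appendices.

\section{Preliminaries and problem statement}\label{sec:pre}

Let $B$ be a standard two-sided fBm with exponent $H\in(0,1)$. We observe $\mu i+B_i$ for $i=0,\dots,n$. An unknown volatility factor would cancel from the KS criterion. For an integer $1\le a\le n/3$, put
\[
T=\frac na,\qquad m=a^{1-H}\mu,\qquad \mathcal Y(t)=a^{-H}(B_{at}-B_{at-a}),\qquad Z_n=n^{-H}B_n,
\]
and define the two samples
\[
X_i=\mu+B_i-B_{i-1},\qquad Y_i=m+\mathcal Y(i/a)=a^{-H}(X_i+\dots+X_{i-a+1}).
\]
Both $a$ and $\mu$ may depend on $n$. We write $\Phi$ and $\phi$ for the standard normal distribution function and density, $\phi_0=\phi(0)$, and $He_k$ for the Hermite polynomials. The norm $\|\cdot\|_p$, $p<\infty$, is that of $L^p(\Prob)$, and $\|\cdot\|_\infty$ is the supremum over $\R$. The constants $c,C>0$ do not depend on $n$, $a$ or $k$.

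The process $\mathcal Y$ is stationary, and its correlation function does not depend on $a$:
\[
\rho(t)=\tfrac12\left(|t+1|^{2H}+|t-1|^{2H}-2|t|^{2H}\right).
\]
We have $1-\rho(t)\sim|t|^{2H}$ at zero, $|\rho(t)|<1$ for $t\ne0$, and $\rho(t)=O(|t|^{2H-2})$ at infinity. Hence, for a small $c$,
\[
|\rho(t)|\le\bar\rho(t):=(1+c|t|^{2H})^{-(1-H)/H}.
\]
It follows that, for all $k\ge2$,
\begin{equation}\label{eq:v}
\frac1T\int_0^T\bar\rho^{\,k}\le Cv^2k^{-1/(2H)},\qquad
v=v(T):=\begin{cases}T^{-1/2},&H<3/4,\\ (T^{-1}\log T)^{1/2},&H=3/4,\\ T^{2H-2},&H>3/4.\end{cases}
\end{equation}
For bounded $k$, use $\bar\rho^{\,k}\le\bar\rho^{\,2}$. For large $k$, substitute $t=k^{-1/(2H)}u$; the new integrand decreases in $k$ and is integrable on $\R$. The same substitution and dominated convergence give
\begin{equation}\label{eq:kappa}
\kappa_k:=\int_\R\rho^k\sim k^{-1/(2H)}\int_\R e^{-|u|^{2H}}du,\qquad k\to\infty.
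\end{equation}

For $k\ge1$, Fourier inversion and Stirling's formula give $\|\phi^{(k)}\|_\infty^2\le Ck!\,k^{-1/2}$. For even $k$ this order is attained at zero. Cram\'er's inequality states that $\phi^{(k)}(x)^2\le Ck!\,e^{-x^2/2}$. Interpolation and the mean value theorem therefore yield, for $0<\varepsilon<1/2$,
\begin{equation}\label{eq:herm}
\begin{aligned}
\phi^{(k)}(x)^2&\le Ck!\,k^{\varepsilon-1/2}e^{-\varepsilon x^2},\\
|\phi^{(k)}(x)-\phi^{(k)}(y)|^2&\le Ck!\,k^{2\varepsilon-1/2}|x-y|^{2\varepsilon}\max_{z\in[x,y]}e^{-\varepsilon z^2}.
\end{aligned}
\end{equation}
Since $H<1$, we can and do fix $\varepsilon$ so small that
\begin{equation}\label{eq:sum}
\sum_{k\ge1}k^{2\varepsilon-1/2-1/(2H)}<\infty .
\end{equation}

\subsection{Problem Statement and the Fixed-Scale Benchmark}

Let $F_n$ and $G_n^\circ$ be the empirical distribution functions of $X_1,\dots,X_n$ and of $Y_a,\dots,Y_n$. The KS criterion is
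\[
D_n(\theta)=\sup_{x\in\R}\left|F_n(x)-G_n^\circ(a^{\theta-H}x)\right|.
\]
It is observable, because its second term is the distribution function of the raw lag-$a$ increments divided by $a^\theta$. Let $\widehat H$ be any measurable minimizer of $D_n$ over a fixed interval with $H$ in its interior.

Let $Z$ be standard normal. For $H>3/4$, let $(Z,R_H)$ be the joint limit in law of
\begin{equation}\label{eq:ros}
\Big(N^{-H}B_N,\ N^{1-2H}\sum_{j=1}^NHe_2(B_j-B_{j-1})\Big),\qquad N\to\infty .
\end{equation}
This limit exists by \cite[Theorem 3.3]{BT}, and $R_H$ is a Rosenblatt variable. Let $\mathcal C$ have Chernoff's law, the law of the maximizer of $W(y)-y^2$ for a standard two-sided Brownian motion $W$. This maximizer is almost surely unique and has a density \cite{Gr}. We always take $\mathcal C$ independent of all other limit variables.

\begin{proposition}[Fixed-scale benchmark; {\cite[Proposition 4.10]{A2}}]\label{prop:fixed}
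Let $\mu=0$ and fix $a\ge2$. Then
\begin{align*}
n^{(2-H)/3}(\widehat H-H)\log a&\Rightarrow2\left((a^{1-H}-1)|Z|/\phi_0\right)^{1/3}\mathcal C,&&1/2<H<4/5,\\
n^{2-2H}(\widehat H-H)\log a&\Rightarrow\tfrac12(a^{2-2H}-1)R_H,&&4/5<H<1 .
\end{align*}
At $H=4/5$ the limit is the sum of the two expressions.
\end{proposition}

We quote this result for comparison only. Our problem is to find the law of $\widehat H$ when
\begin{equation}\label{eq:regime}
a\to\infty,\qquad T=n/a\to\infty,\qquad m\to0 .
\end{equation}

\subsection{The Local-Time Estimator}

Put $A_k=T^{-1}\int_0^THe_k(\mathcal Y(t))\,dt$. The average local time of $\mathcal Y$ at zero is
\[
\mathcal L_n=\lim_{\gamma\downarrow0}\frac1{T\gamma}\int_0^T\phi\big(\mathcal Y(t)/\gamma\big)\,dt=\sum_{k\ge0}\frac{\phi^{(k)}(0)}{k!}A_k .
\]
Before the limit, the $k$th term of the Hermite expansion carries an extra factor $(1+\gamma^2)^{-(k+1)/2}$. The limit and the series thus converge in $L^2$, by \eqref{eq:v}, \eqref{eq:herm} and \eqref{eq:sum}. Define
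\[
\Lambda_n=1-\frac{\mathcal L_n}{\phi_0}=\sum_{j\ge1}\frac{(-1)^{j+1}}{2^jj!}A_{2j},\qquad
\widehat H_{LT}=\frac{\log\phi_0-\log(a^{-H}\mathcal L_n)}{\log a}.
\]
The quantity $a^{-H}\mathcal L_n$ is the occupation density at zero of $B_t-B_{t-a}$, $0\le t\le n$. So $\widehat H_{LT}$ is an idealized estimator, which records only how much time the path spends near its value $a$ periods earlier. Since $\Lambda_n=O_P(v)$,
\begin{equation}\label{eq:LT}
(\widehat H_{LT}-H)\log a=\Lambda_n+o_P(v).
\end{equation}
The limit of $\Lambda_n/v$ will be the following variable $\Lambda$. For $H>3/4$, set $\Lambda=R_H/2$. For $H\le3/4$, let $\Lambda\sim\mathcal N(0,\sigma_H^2)$ be independent of $Z$, where
\begin{equation}\label{eq:sigma}
\sigma_H^2=\int_\R\left(\frac1{\sqrt{1-\rho(t)^2}}-1\right)dt\quad(H<3/4),\qquad\sigma_{3/4}^2=\frac9{64}.
\end{equation}

\section{The KS estimator at large scales}\label{sec:main}

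\subsection{A decomposition uniform in the scale}

Let $G_n$ be the empirical distribution function of $Y_1,\dots,Y_n$, so that
\begin{equation}\label{eq:edge}
\|G_n-G_n^\circ\|_\infty\le1/T .
\end{equation}
Let $\bar X$ and $\bar Y$ be the sample means over $i=1,\dots,n$. From $\bar Y-m=n^{-1}a^{-H}\sum_{j=0}^{a-1}(B_{n-j}-B_{-j})$ we obtain
\begin{equation}\label{eq:mean}
\bar X=\mu+n^{H-1}Z_n,\qquad\|T^{1-H}(\bar Y-m)-Z_n\|_2\le2T^{-H}.
\end{equation}

Let $\mathcal F_i=\sigma(X_j:j\le i)$. The spectral density of $(X_i)$ has an integrable logarithm, so $s^2:=\Var(X_1\mid\mathcal F_0)>0$. Given $\mathcal F_{i-1}$, the variable $Y_i$ is normal with variance $s^2a^{-2H}$. Write
\[
G_n=\bar G_n+M^Y,\qquad\bar G_n(x)=\frac1n\sum_{i=1}^n\Prob(Y_i\le x\mid\mathcal F_{i-1}),\qquad\bar g_n=\bar G_n' .
\]
Set $\eta_k=n^{-1}\sum_{i=1}^n\E[He_k(Y_i-m)\mid\mathcal F_{i-1}]$, which lies in the $k$th Wiener chaos. The Hermite expansion of the indicator gives
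\begin{equation}\label{eq:exp}
\bar G_n(x+m)=\Phi(x)-\eta_1\phi(x)+Q(x),\qquad Q=\sum_{k\ge2}\frac{(-1)^k\eta_k}{k!}\phi^{(k-1)} .
\end{equation}
Termwise differentiation is allowed, because $\|\eta_k\|_2^2\le k!(1-s^2a^{-2H})^k$.

The corresponding objects for the first sample are $\bar F_n$, $\bar f_n$ and $M^X$. They are the case $a=1$, so any statement below that does not require $a\to\infty$ applies to them with $v(n)$ in place of $v$. Under \eqref{eq:regime}, $v(n)=o(v)$.

\begin{lemma}[Hermite averages]\label{lem:herm}
\begin{enumerate}
\item[(i)] For all $k\ge2$ and $1\le a\le n/3$, $\ \|\eta_k\|_2^2+\|A_k\|_2^2\le Ck!\,k^{-1/(2H)}v^2$.
\item[(ii)] Under \eqref{eq:regime}, $\|\eta_k-A_k\|_2=o(T^{-1/2})$ for each $k\ge1$, and $Q'(0)=-\phi_0\Lambda_n+o_P(v)$.
\item[(iii)] If $T\to\infty$, then $(Z_n,\Lambda_n/v)\Rightarrow(Z,\Lambda)$. If also $H\le1/2$, the variables $\sqrt TA_k$, $k\ge1$, converge jointly to independent $\mathcal N(0,k!\kappa_k)$ variables.
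\end{enumerate}
\end{lemma}

\begin{lemma}[Smooth part]\label{lem:smooth}
Let $T\to\infty$ and $m\to0$. Then $\|\bar g_n(x)\|_2\le Ce^{-cx^2}$, $\sup_x\|\bar g_n(x)-\phi(x)\|_2\to0$, and
\begin{equation}\label{eq:Q}
\|Q'(x)-Q'(y)\|_2\le Cv|x-y|^\varepsilon,\qquad
\lim_{J\to\infty}\sup_n\frac1v\,\E\Big\|\sum_{k>J}\frac{(-1)^k\eta_k}{k!}\phi^{(k-1)}\Big\|_\infty=0 .
\end{equation}
Moreover, the remainder $\mathcal R(x)=\bar G_n(x)-\Phi(x-\bar Y)$ satisfies
\begin{equation}\label{eq:R}
\|\mathcal R\|_\infty+|\mathcal R'(0)|+\sup_{0<|x|\le1}\frac{|\mathcal R(x)-\mathcal R(0)-\mathcal R'(0)x|}{|x|^{1+\varepsilon/2}}=O_P(v).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemmas~\ref{lem:herm} and~\ref{lem:smooth}]
See Appendix~\ref{app:A}.
\end{proof}

\begin{lemma}[Martingale part]\label{lem:mart}
Let $T\to\infty$, $m\to0$, $h\to0$ and $nh\to\infty$. Put $W_n^Y(y)=\sqrt{n/h}\,(M^Y(hy)-M^Y(0))$, and define $W_n^X$ likewise.
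\begin{enumerate}
\item[(i)] We have $\|M^Y\|_\infty=O_P(n^{-1/2})$ and $\sup_y|W_n^Y(y)|/(1+|y|)=O_P(1)$. The processes $W_n^Y$ are asymptotically equicontinuous on compact sets.
\item[(ii)] Suppose also that $a\to\infty$ and $ha^H\to0$. Then, locally uniformly in $y$,
\[
(Z_n,\Lambda_n/v,W_n^X,W_n^Y)\Rightarrow(Z,\Lambda,\sqrt{\phi_0}\,W_1,\sqrt{\phi_0}\,W_2),
\]
where $W_1,W_2$ are standard two-sided Brownian motions, independent of each other and of $(Z,\Lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

For each $x$, the difference $F_n(x)-G_n^\circ(a^{\theta-H}x)$ is monotone in $\theta$. Hence $D_n$ is quasi-convex: its sublevel sets are intervals. The next variant of the usual convexity argument then makes a preliminary rate bound unnecessary.

\begin{lemma}[Quasi-convex minimization]\label{lem:argmin}
Let $K_n$ be random quasi-convex functions on $\R$. Let $\hat u_n$ minimize $K_n$ over an interval $I_n$ whose endpoints tend to $\pm\infty$ in probability. Suppose that $(\Theta_n,K_n)\Rightarrow(\Theta,K)$ in finite-dimensional distributions, where $\Theta_n$ is a random vector and $K$ is convex with an almost surely unique minimizer $\hat u$. Then $(\Theta_n,\hat u_n)\Rightarrow(\Theta,\hat u)$.
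\end{lemma}

\begin{proof}
Let $u<u'$ be rational. By quasi-convexity, $u\in I_n$ and $K_n(u)<K_n(u')$ imply $\hat u_n<u'$. Consider any subsequential limit in law $(\Theta,K|_{\mathbb Q},u^*)$ of $(\Theta_n,K_n|_{\mathbb Q},\hat u_n)$, with $u^*\in[-\infty,\infty]$. By the portmanteau theorem, $\Prob(K(u)<K(u'),\,u^*>u')=0$. Since $K$ is strictly increasing to the right of $\hat u$, we get $u^*\le\hat u$ almost surely. The opposite inequality is symmetric.
\end{proof}

\subsection{Asymptotic distribution under LRD}

We first show that the estimator matches the two densities at zero whenever the mean of the second sample dominates the other fluctuations.

\begin{proposition}[Density matching]\label{prop:match}
Assume \eqref{eq:regime}. Let $\delta\to0$ be a positive sequence with $v=o(\delta)$. Suppose that $\bar X=o_P(\delta)$ and $\bar Y=\delta\zeta_n+o_P(\delta)$, where $(\zeta_n,\zeta)$ stands for either $(Z_n,Z)$ or $(1,1)$. Put
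\[
\tau_n=\log\frac{\bar f_n(0)}{\bar g_n(0)},\qquad r=(\delta/n)^{1/3},\qquad b=v+r,
\]
and suppose that $r/b\to\chi\in[0,1]$. Then
\[
\left(Z_n,\ \frac{\Lambda_n}v,\ \frac{(\widehat H-H)\log a-\tau_n}{b}\right)\Rightarrow\left(Z,\ \Lambda,\ 2\chi\,(|\zeta|/\phi_0)^{1/3}\,\mathcal C\right).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: scales.} Put $h=b/\delta$ and $w=bh=\delta h^2$. Since $n\delta^2\to\infty$, we have $r=o(\delta)$, and so $h\to0$. Also $nh\ge nr/\delta=(n/\delta)^{2/3}\to\infty$, and
\begin{equation}\label{eq:scales}
\frac{\sqrt{h/n}}w=(r/b)^{3/2}\to\chi^{3/2},\qquad\frac1{Tw}=\frac\delta{Tb^2}\le\delta\to0 .
\end{equation}
If $\chi>0$, then $h\le Cr/\delta=C/(nr^2)\le C/(nv^2)\le C/a$. In that case $ha^H\to0$, and Lemma~\ref{lem:mart}(ii) applies.

By \eqref{eq:R}, $\bar g_n(0)=\phi(\bar Y)+O_P(v)$ and $\bar f_n(0)=\phi(\bar X)+O_P(v)$. Hence $\tau_n=O_P(\delta^2+v)=o_P(\delta)$. We shall apply Lemma~\ref{lem:argmin} to
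\[
K_n(u)=\frac1w\left[D_n\Big(H+\frac{\tau_n+ub}{\log a}\Big)-|F_n(0)-G_n(0)|\right].
\]

\emph{Step 2: reduction to a neighbourhood of zero.} Fix $u$ and put $\tau=\tau_n+ub=o_P(\delta)$. Define
\[
\Delta(x)=F_n(x)-G_n(e^\tau x),\qquad S(x)=\Phi(x-\bar X)-\Phi(e^\tau x-\bar Y).
\]
A Taylor expansion in $(\tau,\bar X,\bar Y)$ gives
\begin{equation}\label{eq:S}
\|S^{(j)}-\delta\zeta_n\phi^{(j)}\|_\infty=o_P(\delta),\qquad j=0,1,2 .
\end{equation}
By \eqref{eq:R} and Lemma~\ref{lem:mart}(i), it follows that $\|\Delta-\delta\zeta_n\phi\|_\infty=o_P(\delta)$. Note that $1/|\zeta_n|=O_P(1)$. Thus, with probability tending to one, $\Delta$ has the sign of $\zeta_n$ on $[-1/2,1/2]$, and the supremum of $|\Delta|$ may be restricted to this interval. By \eqref{eq:edge} and \eqref{eq:scales},
\[
K_n(u)=\sup_{|y|\le1/(2h)}\sgn(\zeta_n)P_n(y)+o_P(1),\qquad P_n(y)=\frac{\Delta(hy)-\Delta(0)}w .
\]

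\emph{Step 3: local expansion.} The derivative at zero of $\bar F_n(x)-\bar G_n(e^\tau x)$ is $\bar f_n(0)(1-e^{ub})$. Applying \eqref{eq:R} to both samples, we obtain, uniformly in $|y|\le1/(2h)$,
\begin{equation}\label{eq:P}
\begin{aligned}
P_n(y)={}&-(\phi_0+o_P(1))uy+\frac{S(hy)-S(0)-S'(0)hy}{\delta h^2}\\
&+O_P(1)\,|y|\,|hy|^{\varepsilon/2}+(r/b)^{3/2}\big(W_n^X(y)-W_n^Y(e^\tau y)\big).
\end{aligned}
\end{equation}
On $[-1/2,1/2]$ we have $\phi''<-1/4$. So \eqref{eq:S} and Lemma~\ref{lem:mart}(i) give, with probability tending to one,
\[
\sgn(\zeta_n)P_n(y)\le-|\zeta_n|y^2/8+O_P(1)(1+|y|),\qquad|y|\le1/(2h).
\]
Since $P_n(0)=0$, the supremum can be restricted to a fixed compact set, outside an event of arbitrarily small limiting probability.

On compact sets, the second term of \eqref{eq:P} is $-\phi_0\zeta_ny^2/2+o_P(1)$ and the third is $o_P(1)$. The last term is $o_P(1)$ if $\chi=0$. If $\chi>0$, it converges to $\chi^{3/2}\sqrt{\phi_0}\,(W_1-W_2)$ by Lemma~\ref{lem:mart}, with the same limit for every $u$. On the event $\zeta<0$ we replace $y$ by $-y$ and use the symmetry of Brownian motion. Jointly with $(Z_n,\Lambda_n/v)$, the finite-dimensional distributions of $K_n$ therefore converge to those of
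\[
K(u)=\sup_y\{\alpha W(y)-\beta y^2-\phi_0uy\},\qquad\alpha^2=2\phi_0\chi^3,\quad\beta=\phi_0|\zeta|/2,
\]
where $W$ is independent of $(Z,\Lambda)$.

\emph{Step 4: the limiting minimizer.} If $\chi=0$, then $K$ is a positive multiple of $u^2$. Otherwise we use the standard switching argument. Let $K_0(u)=\sup_y\{W(y)-y^2-uy\}$. Completing the square shows that, for fixed $u$, the maximizer $y(u)$ is almost surely unique and distributed as $\mathcal C-u/2$. Hence, almost surely, $K_0'(u)=-y(u)\ne0$ at every rational $u$. The convex and coercive function $K_0$ thus has a unique minimizer $u_0$, and
\[
\Prob(u_0<u)=\Prob(y(u)<0)=\Prob(2\mathcal C<u).
\]
By Brownian scaling, conditionally on $(Z,\Lambda)$, the unique minimizer of $K$ is distributed as $2(\alpha^2\beta)^{1/3}\mathcal C/\phi_0=2\chi(|\zeta|/\phi_0)^{1/3}\mathcal C$. Lemma~\ref{lem:argmin} completes the proof.
\end{proof}

\begin{theorem}[Large-scale law under LRD]\label{thm:LRD}
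Let $H\in(1/2,1)$, $\mu=0$, $a\to\infty$ and $n/a\to\infty$. Put $r=(a^{1-H}n^{H-2})^{1/3}$, and suppose that $r/(v+r)\to\chi$. Then, jointly with $(Z_n,\Lambda_n/v)\Rightarrow(Z,\Lambda)$,
\[
\frac{\log a}{v+r}\,(\widehat H-\widehat H_{LT})\Rightarrow2\chi\,(|Z|/\phi_0)^{1/3}\mathcal C .
\]
Consequently,
\[
\frac{\log a}{v+r}\,(\widehat H-H)\Rightarrow(1-\chi)\Lambda+2\chi\,(|Z|/\phi_0)^{1/3}\mathcal C .
\]
\end{theorem}

\begin{proof}
Take $\delta=T^{H-1}$. Then $v=o(\delta)$ because $1/2<H<1$. By \eqref{eq:mean}, Proposition~\ref{prop:match} applies with $\zeta_n=Z_n$. Since $\phi'(0)=0$, the first chaos in \eqref{eq:exp} does not contribute to the densities at zero. Lemma~\ref{lem:herm} then gives
\[
\bar g_n(0)=\phi_0(1-\Lambda_n)+o_P(v),\qquad\bar f_n(0)=\phi_0+O_P(v(n)).
\]
Hence $\tau_n=\Lambda_n+o_P(v)$, and we conclude by \eqref{eq:LT}.
\end{proof}

Every sequence of scales has subsequences along which $\chi$ exists, so the theorem describes all possible limits. Table~\ref{tab:phase} shows which term dominates.

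\begin{table}[ht]
\centering
\caption{Critical scale and limit law of $\widehat H$ under LRD.}\label{tab:phase}
\smallskip
\begin{tabular}{cccc}
\toprule
Range of $H$&Critical scale $a_n^*$&$1\ll a\ll a_n^*$&$a_n^*\ll a\ll n$\\
\midrule
$1/2<H<3/4$&$n^{(2H-1)/(2H+1)}$&Chernoff mixture&Gaussian\\
$H=3/4$&$n^{1/5}(\log n)^{-6/5}$&Chernoff mixture&Gaussian\\
$3/4<H<4/5$&$n^{(4-5H)/(5-5H)}$&Chernoff mixture&Rosenblatt\\
$4/5\le H<1$&$1$&(empty)&Rosenblatt\\
\bottomrule
\end{tabular}
\end{table}

\begin{corollary}[Phase diagram]\label{cor:phase}
Let $H\in(1/2,1)$, $\mu=0$, $a\to\infty$ and $n/a\to\infty$.
\begin{enumerate}
\item[(i)] If $a/a_n^*\to0$, then $r^{-1}(\widehat H-H)\log a\Rightarrow2(|Z|/\phi_0)^{1/3}\mathcal C$.
\item[(ii)] If $a/a_n^*\to\infty$, and in particular if $a\ge n^{1/5}$, then $\widehat H-\widehat H_{LT}=o_P(v/\log a)$ and $v^{-1}(\widehat H-H)\log a\Rightarrow\Lambda$. For $1/2<H<3/4$ this reads
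\[
\sqrt{n/a}\,(\log a)\,(\widehat H-H)\Rightarrow\mathcal N\left(0,\int_\R\Big(\frac1{\sqrt{1-\rho(t)^2}}-1\Big)dt\right).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For $H<3/4$, $H=3/4$ and $H>3/4$ respectively, $(r/v)^3$ equals
\[
n^{H-1/2}a^{-H-1/2},\qquad n^{1/4}a^{-5/4}(\log T)^{-3/2},\qquad n^{4-5H}a^{5H-5}.
\]
In the middle case, $\log T\asymp\log n$ when $a\le\sqrt n$, and the expression tends to zero when $a>\sqrt n$. So $\chi=1$ in (i) and $\chi=0$ in (ii). Finally, $a_n^*=o(n^{1/5})$ in every row of the table.
\end{proof}

\begin{remark}
In the Gaussian phase with $H<3/4$, the unfiltered estimator has the explicit standard error $\sigma_H\sqrt{a/n}/\log a$. The variance-ratio estimator has error $(A_2/2+o_P(v))/\log a$, so its limiting variance on the same scale is $\frac12\int\rho^2$. This is the first term in the power series of \eqref{eq:sigma}. The remaining terms, all positive, are the cost of using the KS distance.
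\end{remark}

\subsection{Asymptotic distribution under SRD}

For $H\le1/2$ the sample mean no longer dominates, and the whole empirical process enters the limit. Let $N_1,N_2,\dots$ be independent standard normal variables, and put
\[
U=\sum_{k\ge1}\sqrt{\frac{\kappa_k}{k!}}\,N_k\,\phi^{(k-1)},\qquad\ell(x)=x\phi(x).
\]

\begin{theorem}[Large-scale law under SRD]\label{thm:SRD}
Let $H\in(0,1/2]$, $\mu=0$, $a\to\infty$ and $n/a\to\infty$. Almost surely, $U$ is continuously differentiable and $t\mapsto\|U-t\ell\|_\infty$ has a unique minimizer $t_{KS}$. With $t_{LT}=U'(0)/\phi_0\sim\mathcal N(0,\sigma_H^2)$,
\[
\sqrt{n/a}\,(\log a)\,\big(\widehat H-H,\ \widehat H_{LT}-H\big)\Rightarrow(t_{KS},t_{LT}).
\]
Moreover,
\[
0<\Prob(t_{KS}=t_{LT})<1\quad\text{if }H<\tfrac13,\qquad\Prob(t_{KS}=t_{LT})=0\quad\text{if }\tfrac13\le H\le\tfrac12 .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: regularity.} Let $C_0^j$ be the space of functions whose derivatives of orders $0,\dots,j$ are continuous and vanish at infinity. Consider the $j$th derivative of any finite block of the series with indices $k>J$. By \eqref{eq:kappa} and \eqref{eq:herm}, on $[l,l+1]$ its variance and its squared $\varepsilon$-H\"older constant in $L^2$ are at most
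\[
Ce^{-cl^2}\sum_{k>J}k^{2\varepsilon+j-3/2-1/(2H)} .
\]
For small $\varepsilon$, the sum is finite whenever $j<1/2+1/(2H)$. Apply Kolmogorov's continuity criterion, with high Gaussian moments, on each unit interval and sum over $l\in\mathbb Z$. This shows that the series converges in mean in $C_0^1$, and in $C_0^2$ if $H<1/3$.

\emph{Step 2: uniqueness.} The function $\|U-t\ell\|_\infty$ is convex and coercive in $t$. Suppose that $t_1\ne t_2$ both minimize it, and let $x^*$ maximize $|U-\frac12(t_1+t_2)\ell|$. The two numbers $U(x^*)-t_i\ell(x^*)$ are bounded in modulus by the modulus of their average, so they are equal. Hence $\ell(x^*)=0$, that is, $x^*=0$, and the minimal value is $|U(0)|$. Then zero is an extremum of both functions $U-t_i\ell$. This forces $t_1=t_2=U'(0)/\phi_0$, a contradiction.

\emph{Step 3: convergence.} By \eqref{eq:mean}, \eqref{eq:R} and Lemma~\ref{lem:mart}(i),
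\[
\|F_n-\Phi\|_\infty+\|M^Y\|_\infty=O_P(n^{-1/2})=o_P(T^{-1/2}).
\]
Lemma~\ref{lem:herm} gives the joint limit of any finite number of terms in \eqref{eq:exp} and in $\Lambda_n$. The tails are controlled by \eqref{eq:Q} and Lemma~\ref{lem:herm}(i). Therefore $\sqrt T(\Phi-G_n,\Lambda_n)\Rightarrow(U,t_{LT})$, in the supremum norm for the first coordinate. Since $U\in C_0^0$ and $\sqrt T(\Phi(e^{t/\sqrt T}x)-\Phi(x))\to t\ell(x)$ uniformly in $x$, we obtain with \eqref{eq:edge}
\[
\sqrt T\,D_n\Big(H+\frac t{\sqrt T\log a}\Big)\Rightarrow\|U-t\ell\|_\infty ,
\]
jointly over finitely many $t$ and with $\sqrt T\Lambda_n$. Now apply Lemma~\ref{lem:argmin} and \eqref{eq:LT}.

\emph{Step 4: the coincidence event.} Put $V=U-t_{LT}\ell$, so that $V'(0)=0$. Suppose that $V(x)=\varsigma V(y)$ almost surely, for some $x,y\in\R$ and $\varsigma=\pm1$. Let $d=(\ell(x)-\varsigma\ell(y))/\phi_0$. Since $\kappa_k>0$ for large $k$, all high derivatives at zero of the entire function
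\[
z\mapsto\phi(x+z)-\varsigma\phi(y+z)-d\,\phi'(z)
\]
vanish. It is thus a polynomial tending to zero along the real axis, hence identically zero. Taking Fourier transforms gives $e^{i\omega x}-\varsigma e^{i\omega y}=id\omega$ for all $\omega$. So $\varsigma=1$ and $x=y$.

By \cite[Lemma 2.6]{KP}, a continuous Gaussian process on a $\sigma$-compact metric space, whose increments all have positive variance, almost surely has at most one maximizer. Applied to $(\varsigma,x)\mapsto\varsigma V(x)$, this shows that $|V|$ has a unique maximizer $x^*$. The convex function $t\mapsto\|V-t\ell\|_\infty$ then has derivative $-\sgn(V(x^*))\ell(x^*)$ at zero, which vanishes exactly when $x^*=0$. Up to a null set,
\begin{equation}\label{eq:pin}
\{t_{KS}=t_{LT}\}=\{\|V\|_\infty=|V(0)|\}.
\end{equation}

\emph{Step 5: $H<1/3$.} The series for $U$ has independent terms and converges in $C_0^2$. So, whenever $\kappa_k>0$, every $C_0^2$-neighbourhood of $g=\phi^{(k-1)}$ contains $U$ with positive probability.

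Take $k$ large and odd. Then $\pm g$ is the Fourier transform of a nonnegative integrable function. Hence $|g|$ has its only global maximum at zero, with $g'(0)=0$ and $g(0)g''(0)<0$. If $U$ is close to $g$ in $C_0^2$, so is $V$. Since $V'(0)=0$, the function $|V|$ is then maximal at zero. The event \eqref{eq:pin} thus has positive probability.

Take instead $k$ large and even. Then $g(0)=0$ and $g$ is not a multiple of $\ell$. For $U$ close to $g$ we get $|V(0)|<\|V\|_\infty$, so the complement of \eqref{eq:pin} has positive probability too.

\emph{Step 6: $H\ge1/3$.} Put $q(x)=(V(x)-V(0))/x^2$. By Fatou's lemma, $\ell''(0)=0$ and \eqref{eq:kappa},
\[
\liminf_{x\to0}\Var q(x)\ge\frac14\sum_{k\ge1}\frac{\kappa_k}{k!}\phi^{(k+1)}(0)^2=\infty ,
\]
because the terms with $k$ odd are of order $k^{1/2-1/(2H)}\ge1/k$. As $q(x)$ is centered Gaussian, the event $\{\sup_{j\ge1}q(1/j)=\infty\}$ has probability at least $1/2$. Each $N_k$ contributes a term to $q$ that is bounded near zero, so this is a tail event and has probability one. By symmetry, $\inf_jq(1/j)=-\infty$ almost surely. Thus $V$ takes values both above and below $V(0)$, and \eqref{eq:pin} has probability zero.
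\end{proof}

\begin{remark}[Choice of the scale]
The gain $\log a$ in the slope of the criterion never compensates for the added noise. Relative to a fixed scale, the order of the error is multiplied by $\sqrt a/\log a$ when $H\le1/2$, and by at least $a^{(1-H)/3}/\log a$ when $H>1/2$. Every diverging sequence $a=o(n)$ thus gives a slower rate than a fixed scale.
\end{remark}

\section{Financial application: an efficient market with drift}\label{sec:fin}

Log-prices have a drift, and aggregation amplifies it from $\mu$ to $m=a^{1-H}\mu$, measured in standard deviations. In Proposition~\ref{prop:match}, this deterministic shift can play the role of the LRD sample mean.

\begin{theorem}[Small drift]\label{thm:drift}
Let $H\in(0,1/2]$ and $\mu=\mu_n>0$. Assume \eqref{eq:regime} and $m\sqrt T\to\infty$. Put $r=(m/n)^{1/3}$, and suppose that $r/(v+r)\to\chi$. Then
\[
\frac{(\widehat H-H)\log a-\frac12(a^{2-2H}-1)\mu^2}{v+r}\Rightarrow(1-\chi)\Lambda+2\chi\,\phi_0^{-1/3}\mathcal C .
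\]
In particular, if $H=1/2$, $\mu\sqrt n\to\infty$ and $\mu\sqrt n=o\big(\min\{a,\sqrt{n/a}\}\big)$, then
\begin{equation}\label{eq:BS}
\sqrt{\frac na}\,(\log a)\left(\widehat H-\frac12-\frac{(a-1)\mu^2}{2\log a}\right)\Rightarrow\mathcal N(0,\pi-2).
\end{equation}
\end{theorem}

\begin{proof}
Here $v=T^{-1/2}=o(m)$. By \eqref{eq:mean}, $\bar Y=m+o_P(m)$ and $\bar X=o_P(m)$. So Proposition~\ref{prop:match} applies with $\delta=m$ and $\zeta_n=1$.

We have $\eta_1=O_P(v)$ by Lemma~\ref{lem:herm}, and $\phi'(-m)\to0$. From \eqref{eq:exp}, \eqref{eq:Q} and Lemma~\ref{lem:herm}(ii),
\[
\bar g_n(0)=\phi(m)-\eta_1\phi'(-m)+Q'(-m)=\phi(m)-\phi_0\Lambda_n+o_P(v).
\]
Likewise $\bar f_n(0)=\phi(\mu)+O_P(n^{-1/2})$. Hence $\tau_n=(m^2-\mu^2)/2+\Lambda_n+o_P(v)$, which proves the first claim.

For $H=1/2$ we have $m\sqrt T=\mu\sqrt n$ and $(r/v)^3=\mu\sqrt n/a$. The stated conditions therefore imply the hypotheses of the first claim, with $\chi=0$. Finally $\rho(t)=(1-|t|)_+$, so $\sigma_{1/2}^2=2\int_0^1\big((1-u^2)^{-1/2}-1\big)du=\pi-2$.
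\end{proof}

For orientation, take $n=10^4$ daily returns, $a=20$, and a ratio $\mu=0.04$ of daily mean to daily standard deviation. Formula \eqref{eq:BS} gives a bias of $0.005$ towards persistence and a standard error of $0.016$. The standard errors reported in \cite{A1} for series of this length, based on a driftless model, are about $0.011$. Our figures are values of an asymptotic formula and have not been checked by simulation. They suggest that drift should be accounted for before a small excess of $\widehat H$ over $1/2$ is read as inefficiency.

\section{Conclusion}\label{sec:end}

The KS criterion is designed to compare whole distributions. Under long memory and above the critical scale, its minimizer nevertheless depends, to first order, only on the local time at zero. The Chernoff law of the fixed-scale theory is confined to scales of smaller order than $n^{1/5}$. Above that order, and without drift, the limits of the KS and local-time estimators coincide with probability one for $H>1/2$, with probability zero for $1/3\le H\le1/2$, and with a probability strictly between the two for $H<1/3$. The last range contains the exponents reported for volatility in \cite{A1}.

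The results are pointwise in $H$ and concern the unfiltered two-scale estimator under fBm. We have not treated the Gr\"unwald--Letnikov estimator at growing scales, or criteria that use many scales at once.

\appendix

\section{Proof of the estimates for the smooth part}\label{app:A}

\begin{proof}[Proof of Lemma~\ref{lem:herm}]
Put $\tilde A_k=n^{-1}\sum_{i=1}^nHe_k(\mathcal Y(i/a))$. The difference $\tilde A_k-\eta_k$ is an average of martingale differences, so
\begin{equation}\label{eq:md}
\|\tilde A_k-\eta_k\|_2^2\le k!/n,\qquad k\ge1 .
\end{equation}

(i) Since $\bar\rho$ decreases on $[0,\infty)$,
\[
\frac{\|A_k\|_2^2}{k!}\le\frac2T\int_0^T\bar\rho^{\,k},\qquad\frac{\|\tilde A_k\|_2^2}{k!}\le\frac1n+\frac2T\int_0^T\bar\rho^{\,k}.
\]
By \eqref{eq:v}, this settles $A_k$. Let $k_0=2\lceil a^{2H}\rceil$. For $2\le k\le k_0$ we have $1/n=1/(Ta)\le Cv^2k^{-1/(2H)}$, so the bound for $\eta_k$ follows from \eqref{eq:md}.

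For $k>k_0$, put $\xi_i=\E[Y_i-m\mid\mathcal F_{i-1}]$. Then
\[
\frac{\|\eta_k\|_2^2}{k!}=\frac1{n^2}\sum_{i,j}\Cov(\xi_i,\xi_j)^k,\qquad|\Cov(\xi_i,\xi_j)|\le1-s^2a^{-2H}\le e^{-2s^2/k_0}.
\]
Because $k_0$ is even,
\[
\frac{\|\eta_k\|_2^2}{k!}\le e^{-2s^2(k/k_0-1)}\frac{\|\eta_{k_0}\|_2^2}{k_0!}\le C(k/k_0)^{-1/(2H)}\,v^2k_0^{-1/(2H)},
\]
as required.

(ii) Fix $k$ and let $\omega_a(t)=\sup_{|u|\le1/a}|\rho(t+u)^k-\rho(t)^k|$. Write $\tilde A_k=T^{-1}\int_0^THe_k(\mathcal Y(\lceil at\rceil/a))\,dt$ and expand the square. This gives
\begin{equation}\label{eq:riem}
\|\tilde A_k-A_k\|_2^2\le\frac{3k!}T\int_\R\omega_a .
\end{equation}
Now $\omega_a\le\omega_1$, which is integrable because $\rho'(t)=O(|t|^{2H-3})$ at infinity. Also $\omega_a\to0$ pointwise as $a\to\infty$. Dominated convergence and \eqref{eq:md} prove the first claim. For the second, note that
\[
Q'(0)+\phi_0\Lambda_n=\sum_{k\ge2,\ k\text{ even}}\frac{\phi^{(k)}(0)}{k!}(\eta_k-A_k).
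\]
Each term is $o(v)$ in $L^2$. The terms are orthogonal, and the tail divided by $v$ is uniformly small by (i), \eqref{eq:herm} and \eqref{eq:sum}.

(iii) By self-similarity, the joint law of $Z_n$ and $(A_k)$ depends only on $T$. We use two known facts. First, if $\int|\rho|^k<\infty$, then $\sqrt TA_k\Rightarrow\mathcal N(0,k!\kappa_k)$; this is the Breuer--Major theorem in continuous time \cite{BM,BH}. Second, sequences that lie in distinct fixed chaoses, have convergent variances, and are separately asymptotically normal converge jointly to independent normals; this is the Peccati--Tudor theorem \cite[Theorem 6.2.3]{NP}.

These facts give the claim about $(\sqrt TA_k)$ for $H\le1/2$. For $H<3/4$ they apply to $Z_n$ and all $A_{2j}$. Truncating the series for $\Lambda_n$ by (i), we obtain a normal limit independent of $Z$, with variance
\[
\sum_{j\ge1}\binom{2j}j4^{-j}\int_\R\rho^{2j}=\sigma_H^2 .
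\]

For $H\ge3/4$ we have $\|A_k\|_2=o(v)$ for each $k\ge3$, so $\Lambda_n=A_2/2+o_P(v)$. Let $N=\lfloor T\rfloor$. By \eqref{eq:riem} with mesh one,
\[
A_2=\frac1N\sum_{j=1}^NHe_2(\mathcal Y(j))+O_P(T^{-1/2}),\qquad Z_n=N^{-H}\sum_{j=1}^N\mathcal Y(j)+o_P(1).
\]
The variables $\mathcal Y(j)$ are the unit increments of an fBm. For $H>3/4$ we conclude by \eqref{eq:ros}. For $H=3/4$ we have $\rho(t)\sim\frac38t^{-1/2}$, and \cite[Theorem $1'$]{BM} gives $A_2/v\Rightarrow\mathcal N(0,9/16)$. Independence from $Z$ again follows from the Peccati--Tudor theorem.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Let $Q_J$ be the part of $Q$ with $k>J$, where $J\ge1$. By orthogonality, Lemma~\ref{lem:herm}(i) and \eqref{eq:herm},
\[
\|Q_J(x)\|_2^2+\|Q_J'(x)\|_2^2\le Cv^2e^{-\varepsilon x^2}\sum_{k>J}k^{\varepsilon-1/2-1/(2H)} .
\]
Integrate in $x$ and use $\|f\|_\infty^2\le\int(f^2+f'^2)$. This gives $\|Q\|_\infty=O_P(v)$ and the second part of \eqref{eq:Q}. The first part follows from orthogonality, the second line of \eqref{eq:herm} and \eqref{eq:sum}. By \eqref{eq:mean} and \eqref{eq:md}, $\|\eta_1\|_2\to0$. The two claims about $\bar g_n$ now follow from \eqref{eq:exp}.

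For \eqref{eq:R}, put $z=\bar Y-m$ and write
\[
\mathcal R(x+m)=\big[\Phi(x)-z\phi(x)-\Phi(x-z)\big]+(z-\eta_1)\phi(x)+Q(x).
\]
The first two terms, together with their first two derivatives, are uniformly $O_P(T^{2H-2}+n^{-1/2})=O_P(v)$. For the last term, we already know that $\|Q\|_\infty+|Q'(-m)|=O_P(v)$. Furthermore, for $0<|x|\le1$,
\[
\frac{|Q(x-m)-Q(-m)-Q'(-m)x|}{|x|^{1+\varepsilon/2}}\le\int_{-1}^1\frac{|Q'(y-m)-Q'(-m)|}{|y|^{1+\varepsilon/2}}\,dy .
\]
By \eqref{eq:Q}, the right-hand side has expectation at most $Cv\int_{-1}^1|y|^{\varepsilon/2-1}dy=O(v)$.
\end{proof}

\section{Proof of the estimates for the martingale part}\label{app:B}

We prove Lemma~\ref{lem:mart}. For an interval $I$, write $M(I)$ and $\bar G_n(I)$ for the increments of $M^Y$ and $\bar G_n$ over $I$.

\medskip\noindent\emph{Maximal inequality.} Let $\nu(dx)=e^{-cx^2}dx$, with $c$ as in Lemma~\ref{lem:smooth}. By that lemma and Minkowski's inequality, $\|\bar G_n(I)\|_2\le C\nu(I)$. The variable $nM(I)$ is a sum of martingale differences bounded by one, whose conditional variances add up to at most $n\bar G_n(I)$. Rosenthal's inequality \cite[Theorem 2.12]{HH} gives
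\[
\E M(I)^4\le C\big(\nu(I)^2n^{-2}+\nu(I)n^{-3}\big).
\]
Suppose that $q=\nu(I)\ge2/n$, and let $L=\lceil2\log_2(nq)\rceil$. For $0\le l\le L$, divide $I$ into $2^l$ cells of equal $\nu$-mass. Let $\Xi_l$ be the maximum of $|M(I')|$ over these cells $I'$. Then
\[
\sum_{l\le L}\|\Xi_l\|_4\le C\sum_{l\le L}\Big(\frac{2^{-l}q^2}{n^2}+\frac q{n^3}\Big)^{1/4}\le C\sqrt{\frac qn}\Big(1+\frac{L+1}{(nq)^{1/4}}\Big)\le C\sqrt{\frac qn}.
\]
Let $\Xi^*$ be the maximum of $\bar G_n(I')$ over the cells of level $L$. Then $\|\Xi^*\|_2\le C2^{-L/2}q\le C/n$. Dyadic chaining and the monotonicity of $G_n$ and $\bar G_n$ bound the oscillation of $M^Y$ on $I$ by $2\sum_l\Xi_l+2\Xi^*$. Hence
\begin{equation}\label{eq:osc}
\E\osc_IM^Y\le C\sqrt{q/n},\qquad\Prob(\osc_IM^Y>z)\le\frac{Cq^2}{n^2z^4}+\frac C{n^2z^2}.
\end{equation}

\medskip\noindent\emph{Proof of (i).} Taking $I=\R$ gives $\|M^Y\|_\infty=O_P(n^{-1/2})$. Taking $I=[-2^jh,2^jh]$ for $j\ge0$ gives
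\[
\E\sup_y\frac{|W_n^Y(y)|}{1+|y|}\le C\sum_{j\ge0}2^{-j/2}.
\]
By \eqref{eq:osc}, the oscillation of $W_n^Y$ on a fixed interval of length $\gamma$ exceeds $z$ with probability at most $C\gamma^2z^{-4}+C/(nhz^2)$. A union bound over $O(1/\gamma)$ such intervals proves asymptotic equicontinuity.

\medskip\noindent\emph{Proof of (ii): Brownian limit.} Let $B''$ be an independent copy of $B$, and put $B'=\frac12B+\frac{\sqrt3}2B''$. Construct $X'$ and $Y'$ from $B'$ as $X$ and $Y$ were constructed from $B$. Use the filtration generated by the unit increments of $B$ and $B''$. This enlargement leaves the one-step conditional law of each of the four sequences unchanged. Indeed, $B$ is independent of $B''$, and $B'$ is independent of $\frac{\sqrt3}2B-\frac12B''$.

The increments of $W_n^X,W_n^Y,W_n^{X'},W_n^{Y'}$ over fixed bounded intervals are sums of martingale differences bounded by $(nh)^{-1/2}\to0$. Consider two such sums, over intervals $I$ and $I'$, built from sequences $\xi,\xi'\in\{X,Y,X',Y'\}$. Writing $\Prob_{i-1}$ for conditional probability given the past, their predictable covariation is
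\[
\frac1{nh}\sum_{i=1}^n\Big[\Prob_{i-1}(\xi_i\in hI,\ \xi_i'\in hI')-\Prob_{i-1}(\xi_i\in hI)\,\Prob_{i-1}(\xi_i'\in hI')\Big].
\]
All conditional densities are bounded by $Ca^H$, so the product terms have total expectation $O(ha^H)\to0$.

If $\xi=\xi'=Y$, the remaining sum is $h^{-1}\int_{h(I\cap I')}\bar g_n$. By Lemma~\ref{lem:smooth}, it tends to $\phi_0|I\cap I'|$ in probability. The other three sequences are treated in the same way.

If $\xi\ne\xi'$, the correlation of $\xi_i$ and $\xi_i'$ is eventually at most $1/2$ in modulus, because
\[
\Cov(X_i,Y_i)=\tfrac12a^{-H}\big(1+a^{2H}-(a-1)^{2H}\big)\to0 .
\]
Their joint density is then bounded, and the remaining sum has expectation $O(h)$.

By the martingale central limit theorem \cite[Corollary 3.1]{HH} and (i), the four processes converge jointly to independent two-sided Brownian motions with variance $\phi_0$ per unit time.

\medskip\noindent\emph{Proof of (ii): independence.} Let $\pi_k$ be the projection on the $k$th chaos of $B$. Let $\Gamma_n$ be a fixed bounded continuous function of finitely many values of $(W_n^X,W_n^Y)$, and let $\Gamma_n'$ be its counterpart for $B'$. By Mehler's formula \cite[Chapter 2]{NP} and the preceding step,
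\[
\sum_{k\ge1}2^{-k}\|\pi_k\Gamma_n\|_2^2=\Cov(\Gamma_n,\Gamma_n')\to0 .
\]
So $\|\pi_k\Gamma_n\|_2\to0$ for each $k\ge1$.

Put $\Theta_n=(Z_n,\Lambda_n/v)$, and let $\Theta_n^J$ be its projection on the chaoses of order at most $J$. Let $\psi$ be bounded and $C^1$ with bounded gradient. With $\mathrm D$ the Malliavin derivative, the chain rule gives
\[
\sum_{k\ge1}k\,\|\pi_k\psi(\Theta_n^J)\|_2^2=\E\|\mathrm D\psi(\Theta_n^J)\|^2\le C\,\E\|\mathrm D\Theta_n^J\|^2\le CJ .
\]
Therefore, for every $k_1$,
\[
|\Cov(\Gamma_n,\psi(\Theta_n^J))|\le C\sum_{k=1}^{k_1}\|\pi_k\Gamma_n\|_2+C\sqrt{J/k_1},
\]
and this covariance tends to zero. By Lemma~\ref{lem:herm}(i), \eqref{eq:herm} and \eqref{eq:sum}, $\sup_n\|\Theta_n-\Theta_n^J\|_2\to0$ as $J\to\infty$. Hence $\Cov(\Gamma_n,\psi(\Theta_n))\to0$. Together with Lemma~\ref{lem:herm}(iii), this proves the joint convergence with independent limits. \qed

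\end{document}
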